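# Efficient Kemeny-Strategy-Proof Voting Is Almost Dictatorial: Rank Aggregation and the Stable Matching of Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

When a team takes part in a stable-matching market, a social welfare function (SWF) turns the ballots of its members into the order that the team submits. A member who does not know the rest of the market cares about this entire order. If the team ends up choosing between a uniformly random pair of partners, then the probability that he gets the one he likes less is proportional to the Kemeny distance between his order and the team's. We ask which SWFs are strategy-proof for this distance, a question that goes back to Bossert and Storcken (1992).

We prove an analogue of the Gibbard–Satterthwaite theorem. There is an absolute constant $K$ such that, for any number of voters and $k$ candidates, every strategy-proof and Pareto-efficient SWF has a fixed voter whose ballot always differs from the outcome on at most $Kk$ of the $\binom k2$ pairs. The same holds for every onto SWF that no coalition can manipulate. Neither anonymity nor neutrality is assumed. The linear bound is tight up to the constant, which is very large in our proof.

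## 1 Introduction

The algorithm of Gale and Shapley [8] (GS) expects one preference order from every agent in a two-sided market. Often an agent is a team, whose members must first agree on this order. Schmerler, Hazon and Kraus [15] studied teams that use the Borda rule as a *social welfare function* (SWF). They showed that a single member can decide in polynomial time whether some ballot gets the team a given partner. For coalitions the problem is NP-complete, but it can be solved approximately. This raises the question of whether some other SWF would remove the incentive to lie.

For a voter who sees the whole market, the answer is discouraging. If everyone on the other side ranks the team first, then the team gets its top choice, and the Gibbard–Satterthwaite theorem [9, 14] applies. However, a voter usually knows his teammates and little else.

For example, suppose that teams of students are matched with professors, who all rank the teams by their grades. The team with the second-lowest grades will choose between the two professors that the other teams leave, and its members cannot tell which two these will be. A student who wants the team to pick his favorite of the two should therefore minimize the number of pairs on which the team's order disagrees with his own. This number is the *Kemeny distance*.

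Manipulation with respect to this distance was introduced by Bossert and Storcken [5]. The Gibbard–Satterthwaite theorem does not cover it, because a voter's favorite outcome determines all of his preferences. Its conclusion is even false here, since there are non-dictatorial strategy-proof SWFs [2]. In these SWFs, one voter writes the order and the others may only edit it locally. To our knowledge, it has been open whether power can be shared in any more substantial way.

In this paper, we show that it cannot be, under either of two standard requirements. Call a voter a *$\Delta$-dictator* if the outcome is always within Kemeny distance $\Delta$ of his ballot. We first prove that with two voters and $k$ candidates, every efficient and strategy-proof SWF has an $O(k)$-dictator (Theorem 1). We then extend this to any number of voters, with a constant that does not depend on their number (Theorem 2). If coalitions cannot manipulate either, then it suffices that every order is a possible outcome (Theorem 3). Thus one voter always gets his way on all but an $O(1/k)$ fraction of the pairs, and this rate is optimal. Finally, a much shorter argument shows that in a uniformly random market with $k\ge3$, an onto SWF that is safe against all expected-utility maximizers is exactly dictatorial (Theorem 4).

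These results make two contributions. For rank aggregation, they show that efficient strategy-proof SWFs are almost dictatorial, with no symmetry assumption. For matching of teams, they show that hiding the market from the voters does not make fair and truthful voting possible. Our constants are far too large for the classroom example, so Theorems 1–3 should be read as asymptotic statements.

## 2 Related Work

Truthful reporting in the GS algorithm is a dominant strategy for the proposing side, but not for the other side [12]. Roth and Rothblum [13] showed that symmetric uncertainty about the market removes much of the scope for manipulation by a single agent. Schmerler et al. [15] moved the manipulator inside a team. They fix the SWF and assume complete information, whereas we consider all SWFs and assume that the market is unknown.

Bossert and Storcken [5] proved that for $k\ge4$, no onto SWF is coalitionally strategy-proof for the Kemeny distance and also satisfies an invariance condition called extrema independence. Theorem 3 describes what remains possible without that condition. Bossert and Sprumont [4] studied a weaker incentive requirement, based on betweenness, which several natural SWFs satisfy. Athanasoglou [1] studied the two Kemeny-based axioms of Theorem 2, and showed that the SWFs of [4] can be manipulated when $k\ge4$.

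Two recent works are the nearest to ours. Athanasoglou, Bonkoungou and Ehlers [2] introduced *semi-dictator* rules and their extension to committees. For two voters, they characterized these rules by strategy-proofness, the Pareto principle and neutrality. Our conclusion is approximate, but it needs no neutrality and covers any number of voters. Our tightness examples are rules of their type. Eberl and Lederer [7] gave a computer-aided proof that anonymity, unanimity and strategy-proofness are incompatible, for $k\ge4$ and suitable even numbers of voters. They also showed that strategy-proofness conflicts with majority consistency. Their unanimity is weaker than our efficiency, and their theorems apply to small $k$. However, they do not restrict how a non-anonymous SWF may divide power.

Our problem can also be viewed as facility location on the graph of all orders. Schummer and Vohra [16] proved a dictatorship theorem for continuous cycles, and Dokow et al. [6] proved an approximate one for long discrete cycles. These results do not transfer, since an SWF may choose an outcome outside any given cycle. We use two classical tools: option sets, as in Barberà and Peleg [3], and Arrow's method of minimal decisive coalitions.

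## 3 Preliminaries

A team consists of a set $V$ of $n\ge2$ voters. The *candidates* are the $k$ agents on the other side of the market. An *order* is a strict ranking of the candidates, with position $1$ at the top. An SWF $\mathcal F$ maps every profile $(x_v)_{v\in V}$ of orders to an order.

Let $I(x,y)$ be the set of pairs of candidates that $x$ and $y$ rank differently. The Kemeny distance $d(x,y)=|I(x,y)|$ is also the least number of adjacent swaps that turn $x$ into $y$. An order $z$ is *between* $x$ and $y$, written $z\in[x,y]$, if $I(x,z)\subseteq I(x,y)$. For any three orders,
$$d(x,z)+d(z,y)=d(x,y)+2N,\qquad N=|I(x,z)\setminus I(x,y)|. \tag{1}$$
Here $N$ counts the pairs on which $z$ disagrees with both $x$ and $y$, so $N=0$ exactly when $z\in[x,y]$. By (1), any shortest path from $x$ to $y$ contains an order that is closer than $z$ by exactly $N$ to each of $x$ and $y$.

**Definition 1.** Suppose that every voter prefers outcomes closer to his true order. An SWF is

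- *strategy-proof* if no voter can obtain a strictly closer outcome by changing his ballot, whatever the other ballots are;
- *coalitionally strategy-proof* if no nonempty set of voters can change their ballots so that each of them obtains a strictly closer outcome;
- *efficient* if there is never an order that is at least as close as the outcome to every ballot, and strictly closer to some ballot;
- *onto* if every order is the outcome of some profile.

Voter $v$ is a *$\Delta$-dictator* if the outcome is within distance $\Delta$ of $x_v$ at every profile.

To connect this with matching, let the preferences of all the other agents be random. Call the market *pairwise* if they determine a uniformly random pair of candidates such that, whichever order the team submits, GS matches it with the higher-ranked member of the pair. If the team submits $z$, then a voter with true order $x$ gets his less preferred member with probability $d(x,z)/\binom k2$. Thus Definition 1 describes voters who minimize this probability.

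For example, suppose that all candidates share one preference list, on which the team is second to last. Let the other agents on the team's side have independent, uniformly random orders. In the unique stable matching, the agents choose partners in the sequence of the common list. This market is therefore pairwise, whichever side proposes.

We use two standard consequences of strategy-proofness.

- **(S1)** If a voter replaces his ballot by the current outcome $z$, then the outcome remains $z$. Otherwise, a voter with true order $z$ would gain by casting the old ballot.
- **(S2)** A set of voters with the same true order $x$ cannot gain by misreporting together. Indeed, switching them to $x$ one at a time never increases the distance of the outcome from $x$.

Proofs that do not appear in the main text are given in Appendix A.

## 4 Two Voters

We start with a team of two. By (1), efficiency now means that the outcome is between the two ballots. This is also Arrow's Pareto principle, which requires the outcome to respect every pair on which the voters agree.

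**Theorem 1.** *Every strategy-proof two-voter SWF whose outcome is always between the ballots has a $K_0k$-dictator, where $K_0=10^{12}$.*

Fix such an SWF, and let $\{i,j\}=\{1,2\}$. Write $\mathcal F_i(y,x)$ for the outcome when $i$ reports $y$ and $j$ reports $x$. The *option set* and the *loss* of voter $i$ are
$$O_i(x)=\{\mathcal F_i(y,x): y\text{ an order}\},\qquad \ell_i(y,x)=d\big(y,\mathcal F_i(y,x)\big).$$
By strategy-proofness, $\ell_i(y,x)$ is the distance from $y$ to $O_i(x)$. In particular, $z\in O_i(x)$ if and only if $\mathcal F_i(z,x)=z$. Betweenness gives
$$\ell_i(y,x)+\ell_j(x,y)=d(x,y). \tag{2}$$

The proof goes through Lemmata 1–6, and its outline is as follows. We first study ballots that differ by exchanging two adjacent blocks of candidates. Every such dispute has a clear winner. Since losses change slowly with the ballots, the winner is always the same voter. We then show that any option of the loser that is far from the winner's ballot would let him win one of these disputes.

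The first lemma collects the properties of option sets. Part (c) is the key one: whether a voter can hold the outcome at $z$ depends only on the first two steps from $z$ towards the other ballot.

**Lemma 1.**

(a) $|\ell_i(y,x)-\ell_i(y',x')|\le d(y,y')+2d(x,x')$.

(b) *If $z\in O_i(x)$ and $x'\in[z,x]$, then $z\in O_i(x')$.*

(c) *If $z\in O_i(x)$, and every $u\in[z,x']$ with $d(z,u)\le2$ lies in $[z,x]$, then $z\in O_i(x')$.*

(d) *If $z\in O_i(x)$, then for every order $y$ there is $w\in O_i(x)\cap[x,y]$ with*
$$d(x,w)\ge d(x,z)-2\,|I(x,z)\setminus I(x,y)|.$$

### 4.1 Disputes over Two Blocks

Let $L=400$, and assume that $k\ge2L$. A *site* is a pair $(z,t)$, where $z$ is an order and $L\le t\le k-L$. Its *core* consists of the 24 positions $t-11,\dots,t+12$.

For $s\le L$, let $z^{t,s}$ be obtained from $z$ by exchanging the block in positions $t-s+1,\dots,t$ with the block in positions $t+1,\dots,t+s$, keeping the order within each block. Then $d(z,z^{t,s})=s^2$ and $(z^{t,s})^{t,s}=z$.

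**Definition 2.** Voter $i$ *controls* the site $(z,t)$ if $\ell_i(z,z^{t,L})\le L^2/4$.

We give two local certificates of control.

**Definition 3.** Voter $i$ has a *barrier* at $(z,t)$ if there are orders $x$ and $w\in O_i(x)$ such that:

1. $w$ coincides with $z$ outside the core;
2. the candidates in some segment of $w$ inside the core can be labeled $\mathsf D$ and $\mathsf U$ so that the segment begins with $\mathsf{DD}$ and ends with $\mathsf{UU}$;
3. whenever a $\mathsf D$ is above a $\mathsf U$ in this segment, $x$ ranks the two the other way.

**Lemma 2.** *A voter who has a barrier at a site controls it.*

For the second certificate, let $a_p$ and $b_q$ be the candidates in positions $t+1-p$ and $t+q$ of $z$. The *shape* of an order $w\in[z,z^{t,12}]$ is the set of $(p,q)$ such that $w$ ranks $b_q$ above $a_p$. The distance between two such orders is the size of the symmetric difference of their shapes. Let
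$$T_r=\{(p,q):p,q\ge1,\ p+q\le r\}.$$
We call $w$ a *staircase* at $(z,t)$ if its shape contains $T_{12}$ and is contained in $T_{13}$.

A staircase is an even compromise, in which the two blocks are interleaved almost alternately. A voter who can obtain it can get more than half of a smaller dispute by exaggerating. This yields the next lemma.

**Lemma 3.** *If $O_i(z)$ contains a staircase at $(z,t)$, then voter $i$ controls $(z,t)$.*

At every site, one of the two certificates is available to some voter. A connectivity argument then gives a single winner.

**Lemma 4.** *One voter controls every site, and the other controls none.*

### 4.2 Arbitrary Disputes

Assume from now on that voter 2 controls no site. Fix an order $x$, and name the candidates $1,\dots,k$ by their positions in $x$. Let $x^*$ rank the even candidates first and then the odd ones, each group in increasing order. We first bound the options of voter 2 in the direction of $x^*$.

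**Lemma 5.** *Every $w\in O_2(x)\cap[x,x^*]$ satisfies $d(x,w)\le Lk$.*

Next, repeated use of Lemma 1(d) turns an arbitrary option into an option in this direction.

**Lemma 6.** *For every $z\in O_2(x)$ there is $w\in O_2(x)\cap[x,x^*]$ with*
$$d(x,z)\le 6\cdot10^8\,\big(d(x,w)+896k\big).$$

The theorem follows by combining these bounds.

*Proof of Theorem 1.* If $k<2L$, then all distances are at most $Lk$. Otherwise, by Lemma 4 we may assume that voter 2 controls no site. When voter 1 reports $x$, the outcome $z$ lies in $O_2(x)$. Lemmata 5 and 6 give $d(x,z)\le6\cdot10^8\cdot1296k\le K_0k$. ∎

## 5 Teams of Any Size

We now allow any number of voters. Let $\Delta=K_0k$. A set of voters is *decisive* if, whenever they all report the same order, the outcome is within distance $\Delta$ of it, regardless of the other ballots. A *majority partition* divides $V$ into three nonempty *blocs* such that the union of any two is decisive.

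Theorem 1 leaves only one alternative to an approximate dictator.

**Lemma 7.** *Let $\mathcal F$ be strategy-proof and efficient, or coalitionally strategy-proof and onto. Then $\mathcal F$ has a $\Delta$-dictator or a majority partition.*

It remains to exclude majority partitions. In the profiles below, all members of a bloc report the same order. By (S1) and (S2), we may treat the blocs as three voters.

Split the candidates into three blocks $A,B,C$, of sizes $a,b,c$, each with a fixed internal order. The corresponding *cyclic profile* is
$$x_1=ABC,\qquad x_2=BCA,\qquad x_3=CAB.$$

### 5.1 Single Manipulator

Our main result is the following.

**Theorem 2.** *There is an absolute constant $K$ such that, for all $n$ and $k$, every strategy-proof and efficient SWF has a $Kk$-dictator.*

The idea is that a majority partition almost determines the outcome of certain cyclic profiles. This outcome jumps when $a$ passes $c$, and bloc 2 alone determines where $A$ ends. We first show that moving the outcome towards one bloc cannot help another bloc by much.

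**Lemma 8.** *Let $\mathcal F$ be strategy-proof and efficient, with a majority partition. Let $z$ be the outcome when the blocs report arbitrary orders $x_1,x_2,x_3$. If $i\ne j$ and $u\in[z,x_j]$, then $d(x_i,u)\ge d(x_i,z)-\Delta$.*

These inequalities locate the outcome of a cyclic profile in which $B$ is small.

**Lemma 9.** *For such an SWF, let $z$ be the outcome of a cyclic profile, and let $\eta=\sqrt\Delta$.*

(a) *If $c>a+2\eta$ and $c>2b+3\eta$, then $d(z,x_2)\le5\eta k$.*

(b) *If $a>c+2\eta$ and $a>2b+3\eta$, then $d(z,x_3)\le5\eta k$.*

*Proof of Theorem 2.* Suppose that there is a majority partition and that $k$ is large. Since $\eta=\sqrt{K_0k}$, all the error terms below have absolute constants.

Take a cyclic profile with $(a,b,c)=(0.43k,\,0.15k,\,0.42k)$, up to rounding. By Lemma 9(b), the distance of its outcome from $x_2$ is at least
$$d(x_2,x_3)-5\eta k=b(a+c)-5\eta k=0.1275k^2-O(k^{3/2}).$$

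Transfer the last $0.02k$ candidates of $A$ to the front of $B$, and call the new blocks $A'$ and $B'$. We still have $x_1=A'B'C$ and $x_3=CA'B'$. Hence, if bloc 2 reports $x_2'=B'CA'$, the profile is again cyclic, now with sizes $(0.41k,\,0.17k,\,0.42k)$. By Lemma 9(a), the distance of the new outcome from $x_2$ is at most
$$d(x_2,x_2')+5\eta k=0.0196k^2+O(k^{3/2}).$$

This contradicts (S2) once $k$ exceeds an absolute constant $k_0$. For such $k$, Lemma 7 gives a $K_0k$-dictator. For $k\le k_0$, all distances are at most $k_0k$. Thus $K=\max(K_0,k_0)$ suffices. ∎

### 5.2 Coalitional Manipulation

When coalitions cannot manipulate, we can dispense with efficiency.

**Theorem 3.** *There is an absolute constant $K$ such that, for all $n$ and $k$, every coalitionally strategy-proof and onto SWF has a $Kk$-dictator.*

*Proof.* As before, it suffices to exclude a majority partition for large $k$. Take a cyclic profile whose blocks have size at least $\lfloor k/3\rfloor$, and let $z$ be its outcome. Each of the comparisons "$A$ above $B$", "$B$ above $C$" and "$C$ above $A$" is supported by two blocs. On every triple in $A\times B\times C$, the order $z$ violates one of them. Hence $z$ violates some comparison on at least a third of its pairs.

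Thus two blocs both disagree with $z$ on $N\ge\lfloor k/3\rfloor^2/3$ common pairs. By (1), some order $u$ is closer than $z$ by $N$ to both of them. If both report $u$, then the outcome is within distance $\Delta$ of $u$. For large $k$ we have $N>\Delta$, and all of their members gain. ∎

Recall that an SWF is *anonymous* if permuting the ballots does not change the outcome.

**Corollary 1.** *There is an absolute constant $k_1$ such that, for all $k\ge k_1$ and $n\ge2$, no anonymous SWF is strategy-proof and efficient, and none is coalitionally strategy-proof and onto.*

*Proof.* By anonymity, every voter would be a $Kk$-dictator. A profile containing two opposite ballots then gives $\binom k2\le2Kk$. ∎

The linear bounds cannot be improved, as semi-dictator rules [2] show.

**Proposition 1.** *Let $k\ge3$ and $n\ge2$. Among the SWFs covered by Theorem 2, and also among those covered by Theorem 3, there is one with no $\Delta'$-dictator for any $\Delta'<\lfloor(k+1)/3\rfloor$.*

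## 6 Voters with Arbitrary Utilities

So far, the SWF had to withstand a single objective. We now let each voter have any utility function over partners that is consistent with his order. This is a much stronger demand, and the problem reduces to a classical theorem.

**Theorem 4.** *Let $k\ge3$, and let the team be on either side of a GS market in which all other agents have independent, uniformly random orders. Suppose that $\mathcal F$ is onto, and that no voter, with any consistent utility function, can increase his expected utility by misreporting, whatever his teammates report. Then $\mathcal F$ always outputs the ballot of one fixed voter.*

## 7 Conclusion and Future Work

We studied whether a team can choose an SWF that makes truthful voting optimal when the rest of the market is unknown. In pairwise markets, this is the problem of strategy-proof rank aggregation under the Kemeny distance. For efficient SWFs, and for onto SWFs that resist coalitions, one voter decides all but $O(k)$ pairs. The known semi-dictator rules therefore share power as much as possible, up to a constant factor.

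Two questions remain open here. First, we do not know whether Theorem 2 holds when efficiency is weakened to the Pareto principle, or to being onto. Under the Pareto principle the proof of Lemma 7 still applies, so only majority partitions remain to be excluded. Second, our constants are certainly not optimal, and it is natural to ask whether $K=1$ suffices for all large $k$.

## A Omitted Proofs

### A.1 Proof of Lemma 1

(a) The loss $\ell_i(y,x)$ is the distance from $y$ to a set that depends only on $x$, so it is 1-Lipschitz in $y$. By (2), it is 2-Lipschitz in $x$.

(b) We have $\ell_j(x,z)=d(x,z)$. Hence $\ell_j(x',z)\ge d(x,z)-d(x,x')=d(x',z)$, and (2) gives $\ell_i(z,x')=0$.

(c) Suppose that $\mathcal F_i(z,x')\ne z$. Then $O_j(z)\cap[z,x']$ contains an order other than $z$. Let $w$ be such an order with $d(z,w)$ minimal.

If $d(z,w)\ge3$, choose $u\in[z,w]$ adjacent to $w$, and let $w'=\mathcal F_j(u,z)$. Then $w'\in O_j(z)\cap[z,u]$. Also $d(u,w')\le1$, because $w\in O_j(z)$. Thus $1\le d(z,w')<d(z,w)$, which contradicts minimality.

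Therefore $d(z,w)\le2$, and so $w\in[z,x]$. By (b), $\mathcal F_i(z,w)=z$. But $w\in O_j(z)$ says that the outcome of this same profile is $w$, a contradiction.

(d) Let $w=\mathcal F_i(y,x)$. Then $d(x,w)=d(x,y)-d(y,w)\ge d(x,y)-d(y,z)$, and (1) gives the claim. ∎

### A.2 Proof of Lemma 2

Let $x$, $w$ and the segment be as in Definition 3. Consider the window of positions $t-L+1,\dots,t+L$ in $w$. Extend the labels to it, using $\mathsf D$ above the segment and $\mathsf U$ below it. Let $x'$ be obtained from $w$ by placing, inside the window, all the $\mathsf U$'s before all the $\mathsf D$'s, keeping the order within each label.

Let $u\in[w,x']$. Every pair in $I(w,u)$ consists of a $\mathsf D$ and a $\mathsf U$ that has passed it. If this $\mathsf D$ lies above the segment, then the $\mathsf U$ has also passed the first two $\mathsf D$'s of the segment, so $d(w,u)\ge3$. The same holds if the $\mathsf U$ lies below the segment. Hence, if $d(w,u)\le2$, all the pairs of $I(w,u)$ lie in the segment, and $u\in[w,x]$. Lemma 1(c) gives $\ell_i(w,x')=0$.

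Now $d(z,w)\le\binom{24}2=276$. The orders $x'$ and $z^{t,L}$ can differ only on pairs inside the window that contain a candidate of the core. Thus $d(x',z^{t,L})\le48L$. By Lemma 1(a),
$$\ell_i(z,z^{t,L})\le276+96L\le L^2/4.$$
∎

### A.3 Proof of Lemma 3

An order $w\in[z,z^{t,s}]$ interleaves the sequences $a_s,\dots,a_1$ and $b_1,\dots,b_s$. Read it as a word with $s$ letters $\mathsf A$ and $s$ letters $\mathsf B$. For $s\le12$ we have two observations.

- **(W1)** If the shape is not contained in $T_{s+1}$, then $\mathsf{BB}$ occurs before $\mathsf{AA}$. Indeed, suppose that $b_q$ is above $a_p$, where $p+q\ge s+2$. Cut the word just after $b_q$. The prefix has $q$ letters $\mathsf B$ and at most $s-p\le q-2$ letters $\mathsf A$, so it contains $\mathsf{BB}$. The suffix has at least $p$ letters $\mathsf A$ and $s-q\le p-2$ letters $\mathsf B$, so it contains $\mathsf{AA}$.
- **(W2)** If the shape does not contain $T_s$, then $\mathsf{AA}$ occurs before $\mathsf{BB}$. Indeed, suppose that $a_p$ is above $b_q$, where $p+q\le s$. Cut just after $a_p$. The prefix has at least two more $\mathsf A$'s than $\mathsf B$'s, and the suffix has at least two more $\mathsf B$'s than $\mathsf A$'s.

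The shape of $z^{t,9}$ is the square $\{1,\dots,9\}^2$. A staircase misses at most the 21 cells of this square with $p+q\ge13$, and has at most 12 cells outside it. Hence $\ell_i(z^{t,9},z)\le33$.

The outcome $w=\mathcal F_i(z^{t,9},z)$ lies in $[z,z^{t,9}]$, so its shape has at least $81-33=48$ cells. Since $|T_{10}|=45$, (W1) shows that $\mathsf{BB}$ occurs before $\mathsf{AA}$ in $w$. As $w\in O_i(z)$, voter $i$ has a barrier, with $x=z$, $\mathsf D=\mathsf B$ and $\mathsf U=\mathsf A$. Lemma 2 completes the proof. ∎

### A.4 Proof of Lemma 4

*Some voter controls each site.* Let $w$ be the outcome when voter 1 reports $z$ and voter 2 reports $z^{t,12}$. Then $w\in O_1(z^{t,12})\cap O_2(z)$. If $\mathsf{AA}$ occurs before $\mathsf{BB}$ in $w$, then voter 1 has a barrier. If $\mathsf{BB}$ occurs before $\mathsf{AA}$, then voter 2 has one. Otherwise $w$ is a staircase by (W1) and (W2). In all cases, Lemma 2 or Lemma 3 applies.

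*The other voter does not.* Suppose that $i$ controls $(z,t)$, and let $z'=z^{t,L}$. By (2), $\ell_j(z',z)\ge3L^2/4$, so $j$ does not control $(z',t)$. Hence $i$ controls $(z',t)$, and (2) gives $\ell_j(z,z')\ge3L^2/4$. Consequently, $h(z,t)=\ell_1(z,z^{t,L})$ is at most $L^2/4$ when voter 1 controls the site, and at least $3L^2/4$ when voter 2 does.

*The controlling voter is the same at all sites.* An adjacent swap in $z$ exchanges two candidates that are fewer than $2L$ positions apart in $z^{t,L}$. It therefore moves $z^{t,L}$ by at most $4L$. Replacing $t$ by $t+1$ moves $z^{t,L}$ by $2(L^2-(L-1)^2)\le4L$. By Lemma 1(a), either operation changes $h$ by at most $8L+1<L^2/2$. These operations connect all sites. ∎

### A.5 Proof of Lemma 5

The order $w$ interleaves the even and the odd candidates, each in increasing order. Read it as a word in the letters $\mathsf e$ and $\mathsf o$. Let $H_w(r)$ be the number of $\mathsf e$'s minus the number of $\mathsf o$'s in the first $r$ positions, and let $M=\max_rH_w(r)$.

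We reach $w$ from $x$ by $d(x,w)$ swaps $\mathsf{oe}\to\mathsf{eo}$, each of which raises one value of $H$ by 2. Since $H_x\ge-1$, we get $d(x,w)\le k(M+1)/2$. It suffices to show that $M\le L+10$.

Suppose that $M\ge L+11$, and let $r$ be the first position with $H_w(r)=M$. Since $H_w(0)=0$ and $H_w(k)\le0$, both $r$ and $k-r$ are at least $M$. Starting at position $r-1$, the word reads
$$\mathsf{ee}\,(\mathsf{oe})^m\,\mathsf{oo}$$
for some $m\ge0$.

Let the first $r$ positions contain $\nu+M$ even and $\nu$ odd candidates. In positions $r-1,\dots,r+23$, every even candidate is at least $2(\nu+M-1)$, and every odd candidate is less than $2(\nu+23)$. Hence $x$ ranks all these odd candidates above all these even ones. There are two cases.

1. If $m\le10$, then the displayed segment lies in the core of the site $(w,r+10)$. It is a barrier for voter 2, with $\mathsf D=\mathsf e$ and $\mathsf U=\mathsf o$.
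2. If $m\ge11$, then positions $r,\dots,r+23$ read $(\mathsf{eo})^{12}$. Let $z$ be obtained from $w$ by rearranging them as $\mathsf o^{12}\mathsf e^{12}$, keeping the order within each parity. Then $z\in[w,x]$, so $w\in O_2(z)$ by Lemma 1(b). At the site $(z,r+11)$, the order $w$ has shape $T_{13}$, and so it is a staircase.

By Lemma 2 or Lemma 3, voter 2 controls a site, which is a contradiction. ∎

### A.6 Proof of Lemma 6

A *coloring* is a map $\chi:\{1,\dots,k\}\to\{0,\dots,k+1\}$. Let $y_\chi$ sort the candidates by increasing color, breaking ties by $x$. Thus
$$I(x,y_\chi)=\{\{p,q\}:p<q,\ \chi(p)>\chi(q)\}.$$
Initially, color each candidate by its position in $z$, so that $y_\chi=z$. To *reset* a candidate is to give it color $0$ if it is even and color $k+1$ if it is odd. When all candidates have been reset, $y_\chi=x^*$.

We reset the candidates in stages and maintain an order $w\in O_2(x)\cap[x,y_\chi]$, starting with $w=z$. Suppose that at most $N$ pairs of $I(x,w)$ contain a candidate that is reset in the current stage. All the other pairs remain in $I(x,y_\chi)$. By Lemma 1(d), we can update $w$ while decreasing $d(x,w)$ by at most $2N$.

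*The first stage.* Divide the residues modulo 128 into eight groups of 16 consecutive residues. Each pair meets at most two groups, so some group meets at most a quarter of $I(x,z)$. Reset this group. Afterwards, $d(x,w)\ge d(x,z)/2$.

*The later stages.* Reset the other 112 residue classes one at a time, alternating between even and odd classes. Consider a stage before which at least $r\ge8$ classes of each parity have been reset, and write $D=d(x,w)$. For a candidate $p$, let $\delta(p)$ be the number of candidates $q>p$ that $w$ ranks above $p$. Then $\sum_p\delta(p)=D$.

If $p\le k-128$, then at least $r$ candidates $p'\in(p,p+128]$ have color $k+1$. Each of them is below $p$ in $w$, since $w\in[x,y_\chi]$. Every $q>p+128$ that is above $p$ is therefore also above $p'$. Thus $\delta(p')\ge\delta(p)-128$, and
$$\delta(p)\le128+\frac1r\sum_{p<p'\le p+128}\delta(p').$$

Sum this over the class that is being reset. The intervals $(p,p+128]$ are disjoint, so there are at most $k/128$ of them. At most one member of the class exceeds $k-128$, and it contributes at most $k$. Hence at most $D/r+2k$ pairs of $I(x,w)$ have their smaller member in the class. The mirror argument, using the candidates of color $0$ in $[p-128,p)$, gives the same bound for the larger member. Therefore, after this stage,
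$$d(x,w)\ge(1-4/r)D-8k.$$

Each value $r=8,\dots,63$ serves for two stages, and
$$\prod_{r=8}^{63}\Big(1-\frac4r\Big)=\frac{4\cdot5\cdot6\cdot7}{60\cdot61\cdot62\cdot63}=\frac1{17019}.$$
At the end, $d(x,w)\ge d(x,z)/(2\cdot17019^2)-896k$. Since $2\cdot17019^2<6\cdot10^8$, the lemma follows. ∎

### A.7 Proof of Lemma 7

Let $\emptyset\ne S\subsetneq V$. Consider the two-voter SWF in which all of $S$ reports one order and all of $V\setminus S$ reports another. It is strategy-proof by (S2).

If its outcome were not between the two orders, then by (1) some order would be strictly closer to every voter. This contradicts efficiency. It also contradicts coalitional strategy-proofness of an onto SWF, since $V$ can obtain any order. Hence Theorem 1 applies, and one of the two sides, say $S$, is a $\Delta$-dictator of this two-voter SWF.

Suppose that $S$ reports $x$, the others report arbitrary orders, and the outcome is $z$. By (S1), the outcome remains $z$ when the others switch to $z$ one at a time. Thus $d(x,z)\le\Delta$. We conclude that, for every such $S$, either $S$ or its complement is decisive.

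Let $S$ be minimal among the nonempty proper subsets of $V$ that are decisive. If $|S|=1$, we have a $\Delta$-dictator. Otherwise, split $S$ into nonempty sets $V_1$ and $V_2$. Neither is decisive, so both of their complements are. Hence $V_1,V_2,V\setminus S$ is a majority partition. ∎

### A.8 Proof of Lemma 8

We first prove the following claim. If the blocs report $x$, $y$ and $u\in[x,y]$, in any arrangement, then the outcome $w$ satisfies $d(u,w)\le\Delta$.

Either of the blocs that report $x$ and $y$ could report $u$ instead, and obtain an outcome within $\Delta$ of $u$. Hence
$$d(x,w)\le d(x,u)+\Delta,\qquad d(y,w)\le d(y,u)+\Delta.$$
The second inequality and the triangle inequality give $d(x,w)\ge d(x,u)-\Delta$.

On a shortest path from $x$ to $y$ through $u$, let $u'$ be the order at distance $\min\{d(x,w),d(x,y)\}$ from $x$. Then $d(u,u')\le\Delta$, and $u'$ is at least as close as $w$ to both $x$ and $y$. Efficiency therefore requires $d(u,w)\le d(u,u')\le\Delta$, which proves the claim.

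Now let the bloc other than $i$ and $j$ switch to $z$. By (S1), the outcome remains $z$. If bloc $i$ then reports $u\in[z,x_j]$, the claim shows that the outcome is within $\Delta$ of $u$. By (S2), $d(x_i,z)\le d(x_i,u)+\Delta$. ∎

### A.9 Proof of Lemma 9

The order $z$ preserves the internal order of every block. Indeed, suppose that all ballots rank $p$ above $q$, and $z$ does the opposite. Exchanging $p$ and $q$ in $z$ corrects this pair. For each candidate between them, every ballot disagreed with at least one of its two pairs with $p$ and $q$, and now disagrees with at most one. This contradicts efficiency.

For each candidate, let $\alpha,\beta,\gamma$ be the numbers of members of $A,B,C$ that are above it in $z$. Write $s^+=\max(s,0)$. We claim that
$$\sum_{A}\big((c-\gamma)-(b-\beta)\big)^+\le\Delta,\qquad \sum_{B}(\gamma-\alpha)^+\le\Delta,\qquad\sum_{C}(\alpha-\beta)^+\le\Delta. \tag{3}$$

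For the first sum, keep the order of $B\cup C$ fixed. Move each member of $A$ down to the last place that maximizes $\gamma-\beta$ among the places at or below its current one. These destinations are monotone in the starting place, so the internal order of $A$ can be kept. The resulting order lies in $[z,x_2]$.

Passing a member of $C$ reduces the distance to $x_3$ by one, and passing a member of $B$ increases it by one. Each move reduces this distance at least as much as staying in place or moving to the bottom would. Lemma 8 thus gives the first bound. The second follows in the same way by moving $B$ up, towards $x_2$, and measuring the distance to $x_1$. The third follows by moving $C$ up, towards $x_3$, and measuring the distance to $x_2$.

Call a candidate *good* if its term in (3) is at most $\eta$. Each block has at most $\eta$ candidates that are not good.

(a) Suppose that a good $p\in B$ has $\gamma>2\eta$. Then $p$ has $\alpha\ge\gamma-\eta>\eta$, so a good member of $A$ lies above it. That member has $\gamma\ge c-b-\eta$. Hence $p$ has $\gamma\ge c-b-\eta$ and $\alpha\ge c-b-2\eta$.

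On the other hand, $p$ has $\gamma\le a+\eta<c-\eta$, so a good member of $C$ lies below it. That member has $\beta\ge\alpha-\eta\ge c-b-3\eta>b$, which is impossible. Therefore every good member of $B$ has $\gamma\le2\eta$.

Every good member of $A$ has $\gamma\ge c-b-\eta>2\eta$, and so lies below all the good members of $B$. It thus has $b-\beta\le\eta$, which gives $c-\gamma\le2\eta$.

We now count the pairs on which $z$ differs from $BCA$. At most $3\eta k$ of them contain a candidate that is not good. Among the rest, at most $2\eta b$ are between $B$ and $C$, at most $2\eta a$ are between $A$ and $C$, and none are between $A$ and $B$. The total is at most $5\eta k$.

(b) The proof of (a) used only Lemma 8 and the internal order of the blocks. Both are preserved when all orders are reversed. Reversal exchanges the roles of $A$ and $C$, and those of $x_2$ and $x_3$, and so turns (a) into (b). ∎

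### A.10 Proof of Proposition 1

Mark the pairs of positions $(3m+1,3m+2)$ with $m\ge0$ and $3m+2\le k$. There are $\lfloor(k+1)/3\rfloor$ of them. Fix a nonempty set of *editors* in $V\setminus\{1\}$. The SWF takes the ballot of voter 1 and swaps each marked pair that all editors rank the other way. It is onto, since it follows unanimous ballots.

By lying, an editor can only prevent a swap that he wants or allow one that he does not want. Now suppose that voter 1 has true order $x$, and that $\tau$ pairs are swapped when he is truthful. No outcome has a marked pair that all editors oppose. Hence any outcome $z$ that voter 1 can obtain differs from $x$ on each of these $\tau$ marked pairs of positions.

For each such pair $(3m+1,3m+2)$, the sets of the first $r$ candidates of $x$ and of $z$ differ for some $r\in\{3m,3m+1,3m+2\}$. These ranges are disjoint, and an adjacent swap changes only one such set. Thus $d(x,z)\ge\tau$, and the SWF is strategy-proof.

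If all the other voters are editors, then the outcome lies between $x_1$ and every other ballot. By the triangle inequality, the SWF is efficient. If voter 2 is the only editor, then only the first two ballots matter, and the outcome lies between them. Voters 1 and 2 cannot both gain, and neither can gain alone, so the SWF is coalitionally strategy-proof.

Finally, when all the other voters report the reverse of $x_1$, every ballot is at distance at least $\lfloor(k+1)/3\rfloor$ from the outcome. ∎

### A.11 Proof of Theorem 4

By symmetry, the team is matched with the candidate in position $r$ of its order with a probability $\pi_r$ that does not depend on the order.

Raising the team's partner by one position does not change the partner. On the proposing side this follows from strategy-proofness of GS [12], as in Corollary 1 of [15]. On the other side, the candidate that is passed never proposed, so the run of GS is unchanged. Thus $\pi_r\ge\pi_{r+1}$. The inequality is strict, because with positive probability the market gives the team the higher-ranked of any two specified candidates, as in the example of Section 3.

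Suppose that a voter swaps two adjacent candidates in his ballot, raising $q$ above $p$. We argue as in Gibbard [10]. Taking limits of utility functions, truthful voting must maximize the probability of every top segment of the true order. The two ballots share all their top segments except one. Hence all candidates other than $p$ and $q$ keep their probabilities, and the probability of $q$ does not fall. Since the $\pi_r$ are distinct, we obtain:

$(\ast)$ The outcome either stays the same, or exchanges $p$ and $q$, moving $q$ up.

The Muller–Satterthwaite theorem [11] concerns onto rules that choose one of at least three candidates. It states that such a rule is dictatorial if the winner remains the winner whenever it does not fall relative to any candidate in any ballot. By $(\ast)$, it applies to the first position of the outcome. After reversing all orders, it also applies to the last position. The two dictators coincide, since otherwise they could name the same candidate. Call this voter 1.

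Suppose that the first $r$ positions of the outcome always agree with voter 1, where $k-r\ge3$. Fix the first $r$ candidates on his ballot. By $(\ast)$, the outcome does not depend on where the other voters place them. Position $r+1$ is then an onto choice among the remaining candidates, and by $(\ast)$ the same theorem applies to it. Its dictator is voter 1, since any other dictator could name voter 1's last candidate. By induction, voter 1 dictates the first $k-2$ positions. He also dictates the last position, and hence the whole order. ∎
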